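\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf Dynamics of Biased Opinions in Odds Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the polarization theorem of Chen, Qin, Li, Qi, Buchhorn and Shi for the biased assimilation model. The theorem says that if all biases are positive and all opinions start strictly on one side of $1/2$, then they converge to the extreme opinion on that side at an explicit rate $1-\alpha/2$. Written for the odds $x/(1-x)$, the update is an increasing function divided by a decreasing one, and the theorem follows by replacing every opinion with the largest. The same inequality gives the better rate $1-\alpha$ for the odds, and it proves those authors' extension to directed and switching networks under their hypotheses. The odds form also yields short proofs of their results on interior equilibria of complete, star and cycle graphs. One instability argument covers every interior equilibrium of every connected network whose biases are all at least one.
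\end{abstract}

\section{Introduction}

\subsection{Background}

In DeGroot's model \cite{degroot}, individuals repeatedly average their opinions, so nobody ever leaves the range of the initial opinions. Dandekar, Goel and Lee \cite{dgl} modified the model so that each individual favors evidence that agrees with their own view. Chen, Qin, Li, Qi, Buchhorn and Shi \cite{chen} proved that any positive amount of this bias drives a group that leans to one side all the way to the extreme, at an explicit exponential rate. They also found the interior equilibria of several standard networks and showed them to be unstable.

Xia, Ye, Liu, Cao and Sun \cite{xia} later studied strongly connected networks. They obtained local exponential stability of the two extreme consensus states by linearization. For biases at least one they also proved convergence from one-sided initial states, allowing some opinions to equal $1/2$ but giving no rate. Neither statement contains the theorem of \cite{chen}. Wang, Hong, Shi and Altafini \cite{wang} extended the model to signed networks.

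\subsection{The Model}

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a connected undirected graph on $\mathrm V=\{1,\dots,n\}$, $n\ge2$. Node $i$ has a neighbor set $\mathrm N_i$, weights $w_{ij}>0$ for $j\in\mathrm N_i$, a self-weight $w_{ii}\ge0$, a bias $b_i>0$ and an opinion $x_i(t)\in[0,1]$. Put $d_i=\sum_{j\in\mathrm N_i}w_{ij}$ and $s_i=\sum_{j\in\mathrm N_i}w_{ij}x_j$. With $x_i$ for $x_i(t)$ and $x_i^+$ for $x_i(t+1)$, the rule of \cite{dgl} is
\begin{equation}\label{sys}
x_i^+=\frac{w_{ii}x_i+x_i^{b_i}s_i}{w_{ii}+x_i^{b_i}s_i+(1-x_i)^{b_i}(d_i-s_i)}.
\end{equation}
All trajectories below start in $[0,1)^n$ or in $(0,1]^n$. Both sets are invariant, and on both the denominator is positive even if $w_{ii}=0$.

\subsection{Contributions}

The main contribution is a simpler proof of \cite[Theorem 1]{chen}, with the same constants. The original proof estimates the difference between a new opinion and the old maximum. It uses four auxiliary functions and two passes, one to show that the maximum decreases and one to extract the rate. Passing to odds cancels the normalizing denominator of (\ref{sys}) and leaves an expression that is visibly monotone. One substitution then gives invariance and the rate together, and gives a stronger bound.

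Odds have been used for this model before. Xia et al.\ compare odds to find the sign of $x_i^+-x_i$ when $b_i\ge1$ \cite[proof of Theorem 3]{xia}. As I recall, the appendix of \cite{dgl} also writes its scalar recursions in ratio form. Following the largest opinion is standard in consensus theory and is done in \cite{chen}. What is added here is the observation that the largest odds contract by the factor $1-\alpha$, for all positive biases.

Section \ref{sec:pol} proves the polarization theorem and its switching version. Section \ref{sec:eq} derives Proposition 2 and Theorems 2--4 of \cite{chen} from the same formula, and Section \ref{sec:con} concludes. No proof relies on a cited result.

\medskip
\noindent{\bf Notation.} The odds of $x\in[0,1)$ are $r(x)=x/(1-x)$. The function $r$ is strictly increasing, with inverse $u\mapsto u/(1+u)$. We write $X=(x_1,\dots,x_n)^\top$ and $\mathbf 1=(1,\dots,1)^\top$.

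\section{Polarization Attraction}\label{sec:pol}

The denominator of (\ref{sys}) is the sum of the numerator evaluated at $X$ and the numerator evaluated at $\mathbf 1-X$. Hence $\mathbf 1-X(t)$ is a trajectory whenever $X(t)$ is, and on $[0,1)^n$
\begin{equation}\label{odds}
r(x_i^+)=\frac{w_{ii}\,x_i+x_i^{b_i}\sum_{j\in\mathrm N_i}w_{ij}\,x_j}
{w_{ii}(1-x_i)+(1-x_i)^{b_i}\sum_{j\in\mathrm N_i}w_{ij}(1-x_j)}.
\end{equation}

\subsection{Exponential Polarization}

The first bound in each part below is \cite[Theorem 1]{chen}. The second is the improvement.

\begin{theorem}\label{main}
Assume $b_i>0$ for every $i$. For $m\in[0,1/2)$ define
\[
\alpha(m)=\min_{k\in\mathrm V}\frac{d_k}{w_{kk}+d_k}\Big[(1-m)^{b_k}-m^{b_k}\Big]\in(0,1].
\]
\begin{itemize}
\item[(i)] If $m=\max_jx_j(0)<1/2$ and $\alpha=\alpha(m)$, then for all $i$ and $t$
\[
x_i(t)\le\Big(1-\frac\alpha2\Big)^tm,\qquad r\big(x_i(t)\big)\le(1-\alpha)^t\,r(m).
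\]
In particular, every opinion tends to $0$.
\item[(ii)] If $\mu=\min_jx_j(0)>1/2$ and $\beta=\alpha(1-\mu)$, then for all $i$ and $t$
\[
1-x_i(t)\le\Big(1-\frac\beta2\Big)^t(1-\mu),\qquad r\big(1-x_i(t)\big)\le(1-\beta)^t\,r(1-\mu).
\]
In particular, every opinion tends to $1$.
\end{itemize}
\end{theorem}

\noindent{\it Proof.}
Suppose all current opinions are at most $y$, where $y\le m$. The numerator of (\ref{odds}) is then at most $(w_{ii}+d_im^{b_i})\,y$, and the denominator is at least $(w_{ii}+d_i(1-m)^{b_i})(1-y)$. So
\begin{equation}\label{contract}
r(x_i^+)\le\bigg(1-\frac{d_i\big[(1-m)^{b_i}-m^{b_i}\big]}{w_{ii}+d_i(1-m)^{b_i}}\bigg)r(y)\le(1-\alpha)\,r(y).
\end{equation}
Solving for $x_i^+$, and using $y<1/2$ and $1-\alpha\le(1-\alpha/2)^2$, gives
\begin{equation}\label{step}
x_i^+\le\frac{1-\alpha}{1-\alpha y}\,y\le\Big(1-\frac\alpha2\Big)y.
\end{equation}
Induction on $t$ with $y=\max_jx_j(t)$ proves (i). Part (ii) is (i) applied to $\mathbf 1-X(t)$. \hfill$\Box$

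\medskip
The rate $1-\alpha$ is sharp in the limit $m\to0$. Indeed, the denominator of (\ref{sys}) is at most $w_{ii}+d_i$, so $x_i^+\ge w_{ii}x_i/(w_{ii}+d_i)$. A trajectory with positive initial opinions therefore cannot converge at a rate below $\max_kw_{kk}/(w_{kk}+d_k)$, which is the limit of $1-\alpha(m)$.

\subsection{Directed and Switching Graphs}

Inequality (\ref{step}) concerns one node at one time, so the network may change from step to step. Let the neighbor sets $\mathrm N_i(t)$ be arbitrary, with no symmetry or connectivity required, and use weights $w_{ij}(t)$, $w_{ii}(t)$ and $d_i(t)$ in (\ref{sys}). Call node $i$ \emph{active} at time $t$ if $d_i(t)>0$. An inactive node keeps its opinion; this follows from (\ref{sys}) if $w_{ii}(t)>0$ and is a convention otherwise. The next assumption and proposition are Assumption 1 and Proposition 1 of \cite{chen}.

\begin{assumption}\label{a1}
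There are constants $\mathsf w_{ii}\ge0$, $c>0$ and an integer $T\ge1$ such that $w_{ii}(t)\le\mathsf w_{ii}$ at all times, $d_i(t)\ge c$ whenever $i$ is active, and each node is active at least once in any $T$ consecutive times.
\end{assumption}

\begin{proposition}\label{switch}
Under Assumption \ref{a1}, put
$\alpha_*(m)=\min_k\frac{c}{\mathsf w_{kk}+c}\big[(1-m)^{b_k}-m^{b_k}\big]$. For all $i$ and $t$:
\begin{itemize}
\item[(i)] if $m=\max_jx_j(0)<1/2$, then $x_i(t)\le\big(1-\alpha_*(m)/2\big)^{\lfloor t/T\rfloor}m$;
\item[(ii)] if $\mu=\min_jx_j(0)>1/2$, then $1-x_i(t)\le\big(1-\alpha_*(1-\mu)/2\big)^{\lfloor t/T\rfloor}(1-\mu)$.
\end{itemize}
\end{proposition}

\noindent{\it Proof.}
An active node has $d_i(t)/(w_{ii}(t)+d_i(t))\ge c/(\mathsf w_{ii}+c)$, so it obeys (\ref{contract}) and (\ref{step}) with $\alpha_*=\alpha_*(m)$ in place of $\alpha$. Thus a common upper bound $y\le m$ at time $t$ remains one at all later times. By time $t+T$ every node has been active since time $t$, and its latest update left it at most $(1-\alpha_*/2)y$. Iterating proves (i), and reflection gives (ii). \hfill$\Box$

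\section{The Interior Equilibria}\label{sec:eq}

We return to a fixed connected graph. Let $\mathbb E_{\rm int}$ be the set of equilibria of (\ref{sys}) in $(0,1)^n$. Stability is meant in the sense of Lyapunov. In particular, a point of $\mathbb E_{\rm int}$ is unstable if trajectories starting arbitrarily near it converge to $0$. The explicit descriptions use the following setting from \cite{chen}.

\begin{assumption}\label{a2}
All biases equal $b>0$, all edge weights equal $1$, and all self-weights equal $w\ge0$.
\end{assumption}

\subsection{Main Results}

We treat stability first, with no restriction on the weights.

\begin{proposition}\label{unstable}
The centroid $\frac12\mathbf 1$ is an unstable equilibrium. If $b_i\ge1$ for every $i$, then every point of $\mathbb E_{\rm int}$ is unstable.
\end{proposition}

The next statement collects Theorems 2--4 of \cite{chen}.

\begin{theorem}\label{graphs}
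Let Assumption \ref{a2} hold.
\begin{itemize}
\item[(i)] On a complete graph with $n\ge3$, if $b\le1$ or $b=2$, then $\mathbb E_{\rm int}=\{\frac12\mathbf 1\}$.
\item[(ii)] On a star with center $n$,
\[
\mathbb E_{\rm int}=\begin{cases}
\big\{X\in(0,1)^n:\ x_n=\frac12,\ \sum_{i<n}x_i=\frac{n-1}2\big\},&b=1,\\[2pt]
\big\{(a,\dots,a,1-a)^\top:\ a\in(0,1)\big\},&b=2,\\[2pt]
\{\frac12\mathbf 1\},&b\ne1,2.
\end{cases}
\]
\item[(iii)] On a cycle with $b\in\{1,2\}$,
\[
\mathbb E_{\rm int}=\begin{cases}
\big\{(a_1,a_2,1-a_1,1-a_2,\dots)^\top:\ a_1,a_2\in(0,1)\big\},&b=1,\ 4\mid n,\\[2pt]
\big\{(a,1-a,\dots)^\top:\ a\in(0,1)\big\},&b=2,\ 2\mid n,\\[2pt]
\{\frac12\mathbf 1\},&\text{otherwise},
\end{cases}
\]
where the displayed patterns repeat around the cycle.
\end{itemize}
All the equilibria listed are unstable.
\end{theorem}

\subsection{Key Lemma}

For $X\in(0,1)^n$ put
\[
\sigma_i=s_i/d_i,\qquad q_i=r(x_i)^{b_i-1}r(\sigma_i),\qquad h_i=(1-x_i)^{b_i}(d_i-s_i)>0.
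\]

\begin{lemma}\label{key}
On $(0,1)^n$,
\begin{equation}\label{factor}
\frac{r(x_i^+)}{r(x_i)}=1-\frac{h_i}{w_{ii}(1-x_i)+h_i}\,(1-q_i).
\end{equation}
Hence $X\in\mathbb E_{\rm int}$ exactly when every $q_i$ equals $1$, that is, when
\begin{equation}\label{equil}
r(\sigma_i)=r(x_i)^{1-b_i}\qquad\text{for all }i.
\end{equation}
\end{lemma}

\noindent{\it Proof.}
The numerator of (\ref{odds}) is $r(x_i)\big[w_{ii}(1-x_i)+q_ih_i\big]$, and the denominator is $w_{ii}(1-x_i)+h_i$. \hfill$\Box$

\medskip
Condition (\ref{equil}) is the odds form of the polarization threshold of \cite{dgl} and of the invariance potential of \cite{chen}. The idea, used next, of lowering every coordinate of an equilibrium comes from the treatment of stars and cycles in \cite{chen}.

\subsection{Proofs of Statements}

\subsubsection{Proof of Proposition \ref{unstable}}

The centroid satisfies (\ref{equil}), and Theorem \ref{main}(i) shows that it is unstable.

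Now let all $b_i\ge1$, let $X^*\in\mathbb E_{\rm int}$, and take any $X(0)$ with $0<x_i(0)<x_i^*$ for all $i$. The quantity $q_i$ is nondecreasing in $x_i$ and strictly increasing in $\sigma_i$, while $h_i$ decreases in both. So on the box $\prod_i(0,x_i(0)]$,
\[
q_i\le q_i(X(0))<q_i(X^*)=1,\qquad h_i\ge h_i(X(0))>0.
\]
The right side of (\ref{factor}) is therefore bounded on this box by a constant less than $1$. The trajectory stays in the box and converges to $0$. Since $X(0)$ can be arbitrarily close to $X^*$, this equilibrium is unstable. \hfill$\Box$

\subsubsection{Proof of Theorem \ref{graphs}}

Each listed equilibrium is the centroid or has $b\ge1$, so Proposition \ref{unstable} gives instability. It remains to solve (\ref{equil}).

\medskip
\noindent{\it The case $b=2$.}
Condition (\ref{equil}) reads $\sigma_i=1-x_i$. With $u_i=x_i-\frac12$, this is $\sum_{j\in\mathrm N_i}(u_i+u_j)=0$. Multiplying by $u_i$ and summing over $i$ gives $\sum_{\{i,j\}\in\mathrm E}(u_i+u_j)^2=0$. So $x_i+x_j=1$ on every edge, and this condition is clearly sufficient as well. On a connected graph with an odd cycle it leaves only the centroid. On a connected bipartite graph it assigns some $a$ to one side and $1-a$ to the other. This settles all three families.

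\medskip
\noindent{\it Complete graphs with $b\le1$.}
If $x_i>x_j$, then $\sigma_i-\sigma_j=(x_j-x_i)/(n-1)<0$, whereas (\ref{equil}) gives $\sigma_i\ge\sigma_j$. So all opinions have a common value $x$. Then (\ref{equil}) becomes $r(x)^b=1$, and $x=\frac12$.

\medskip
\noindent{\it Stars and cycles with $b=1$.}
Condition (\ref{equil}) reads $\sigma_i=\frac12$ for all $i$. On a star this is the stated description. On a cycle it says $x_{i+2}=1-x_i$, with indices modulo $n$. If $4\mid n$, then $x_1$ and $x_2$ are free and determine the stated pattern. Otherwise $n$ divides $2k$ for some odd $k$, so $x_i=x_{i+2k}=1-x_i$ for all $i$.

\medskip
\noindent{\it Stars with $b\ne1,2$.}
Each leaf $i$ satisfies $r(x_i)^{1-b}=r(x_n)$, so all leaves agree. The equation at the center then gives $r(x_1)=r(x_n)^{1-b}=r(x_1)^{(1-b)^2}$. Since $(1-b)^2\ne1$, we get $r(x_1)=r(x_n)=1$. \hfill$\Box$

\section{Conclusions}\label{sec:con}

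In odds coordinates the biased assimilation update is visibly monotone. This reduces the polarization theorem of \cite{chen} to the single estimate (\ref{contract}), which also improves the rate and applies to switching networks under Assumption \ref{a1}. The same formula gives the equilibrium results of \cite{chen}. The general instability argument needs all biases to be at least one, and it says nothing about equilibria other than the centroid when some bias is smaller.

\begin{thebibliography}{9}

\bibitem{chen}
Z.~Chen, J.~Qin, B.~Li, H.~Qi, P.~Buchhorn, and G.~Shi.
Dynamics of opinions with social biases.
arXiv:1802.01052, 2018. Result numbers refer to the arXiv text.

\bibitem{dgl}
P.~Dandekar, A.~Goel, and D.~T. Lee.
Biased assimilation, homophily, and the dynamics of polarization.
{\em Proceedings of the National Academy of Sciences}, 110(15):5791--5796, 2013. arXiv:1209.5998.

\bibitem{degroot}
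M.~H. DeGroot.
Reaching a consensus.
{\em Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem{wang}
L.~Wang, Y.~Hong, G.~Shi, and C.~Altafini.
Signed social networks with biased assimilation.
{\em IEEE Transactions on Automatic Control}, 67(10):5134--5149, 2022.

\bibitem{xia}
W.~Xia, M.~Ye, J.~Liu, M.~Cao, and X.-M. Sun.
Analysis of a nonlinear opinion dynamics model with biased assimilation.
{\em Automatica}, 120:109113, 2020. arXiv:1912.01778.

\end{thebibliography}

\end{document}
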